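# Limits of Sampling for Optimization on Discrete Domains, with Applications to High-Dimensional Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anari and Vuong proved that a density $\mu$ on $\binom{[n]}{k}$ can be maximized within a factor $k^{O(k)}$ if its down-up walk mixes rapidly under every external field. We determine how far this hypothesis can be weakened. Suppose mixing is guaranteed only for fields with entries in $[1,\Lambda]$, where $2\le\Lambda\le n/k^{O(1)}$. Then the best factor achievable with polynomially many queries is $\binom nk\Lambda^{-k}$, up to a polynomial in $n$. Deterministic algorithms have a threshold instead: they achieve $k^{O(k)}$ when $\Lambda\ge nk^{O(1)}$, and no finite factor when $\Lambda\le n/(k^{O(1)}\log n)$.

A sampler for the stronger fields cannot replace local mixing. We construct densities that can be sampled in polynomial time under all fields and are NP-hard to maximize within $n^{(1-\epsilon)k}$. As an application, we show that the heaviest face of an $\eta$-local spectral expander, $\eta\le 1/(4k)$, can be approximated within $O(\eta n+k^2)^k$, and that the dependence on $\eta n$ is essentially optimal.

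## 1 Introduction

A sampler for a density $\mu:\binom{[n]}k\to\mathbb R_{\ge0}$ gives a crude algorithm for MAP inference. With constant probability, one sample is within a factor $O(\binom nk)$ of $\mathrm{OPT}=\max_S\mu(S)$. Anari and Vuong [AV21] found a condition on sampling that removes the dependence on $n$ altogether.

Their condition concerns the *$r$-step down-up walk*, which deletes $r$ random elements of the current set and completes the remainder to a set $S$ with probability proportional to $\mu(S)$. An *external field* $\lambda\in\mathbb R^n_{\ge0}$ turns $\mu$ into $(\lambda*\mu)(S)=\mu(S)\prod_{x\in S}\lambda_x$. Suppose that for some $r=O(1)$ the walk on every $\lambda*\mu$ has spectral gap $k^{-O(1)}$. They show that local search is then a $k^{O(k)}$-approximation.

Fractionally log-concave densities satisfy this condition [AASV21]. Spectral independence [ALO20] and local spectral expansion, however, do not give mixing under arbitrary fields, and many efficient samplers are not local walks. We ask which fields are needed, and whether the sampler has to be local.

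**Definition 1.** A density $\mu$ is *$(\Lambda,\gamma)$-mixing at radius $r$* if the $r$-step walk on $\lambda*\mu$ has spectral gap at least $\gamma$ for all $\lambda\in[1,\Lambda]^n$. It is *strongly $(\Lambda,\gamma)$-mixing* if this holds for $r=1$, and continues to hold when any set $A$ with $|A|<k$ is pinned. The pinned walk runs on supersets of $A$ and deletes a uniformly random element outside $A$.

Our lower bounds hold under the strong condition, and our algorithms need only the weak one. A *value query* returns $\mu(S)$. A *sample query* returns an exact sample from $\lambda*\mu$, for an arbitrary, possibly unbounded, field $\lambda$.

**Theorem 2.** Let $2\le\ell<k$ and $1\le\Lambda\le(n-2k)/k^2$. There is a distribution over strongly $(\Lambda,\frac1{6k^3})$-mixing densities $\mu\ge1$, each with
$$\mathrm{OPT}=\binom{n-k}{k-\ell}\Lambda^{-(k-\ell)},$$
such that any randomized algorithm making $N$ value and sample queries outputs a set with $\mu(S)>1$ with probability at most $(N+1)(k^2/n)^\ell$.

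This bound is matched by a local search that runs over fields instead of sets.

**Theorem 3.** Let $\mu$ be $(\Lambda,\gamma)$-mixing at radius $r$, with $\Lambda\ge2$. Suppose we are given a set $S_0$ in the support and a bound $L\ge\ln(\mathrm{OPT}/\mu(S_0))$. A randomized algorithm using $\mathrm{poly}(n^r,1/\gamma,L)$ value queries and arithmetic operations achieves, with probability at least $2/3$, the factor
$$4\binom nk\Big(\frac1\Lambda+\frac mn\Big)^k,\qquad m=O(rk^{r+1}/\gamma).$$

**Remark 4.** Let $r=O(1)$ and $\gamma=k^{-O(1)}$. For $\Lambda\le n/(km)$ the last factor is at most $4e\binom nk\Lambda^{-k}$, which exceeds the bound of Theorem 2 by only $O(n^\ell)$. A constant $\ell$ suffices against any fixed polynomial number of queries. Taking $\ell=\lfloor k/2\rfloor$ instead, we see that for growing $k$ the factor $k^{O(k)}$ is achievable *if and only if* $\Lambda\ge n/k^{O(1)}$.

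### 1.1 A Threshold for Deterministic Algorithms

The guarantee of [AV21] holds for every *$(r,\zeta)$-local maximum*, where $0<\zeta\le1$. This is a set $S$ in the support with $\mu(S)\ge\zeta\mu(S')$ whenever $|S\setminus S'|\le r$. A small change to their proof shows that fields slightly stronger than $n$ suffice for this guarantee. Slightly below $n$, every efficient deterministic algorithm fails completely.

**Theorem 5.**

(a) If $\mu$ is $(\Lambda,\gamma)$-mixing at radius $r$ and $\Lambda\ge8kn/(\gamma\zeta)$, then every $(r,\zeta)$-local maximum is a $(8k^2/(\gamma\zeta))^k$-approximation.

(b) There is an absolute constant $C$ with the following property. Let $k\ge2$, $\Lambda\ge1$, $M\ge n^{3k}$, and suppose $\beta:=n/(C\Lambda k^5\ln n)\ge1$. For every deterministic algorithm making at most $\beta^{k/2}/3-2$ value queries, there is a strongly $(\Lambda,\Omega(\frac1{k\log k}))$-mixing density $\mu\ge1$ with $\mathrm{OPT}=M$ on which the algorithm outputs a set of value $1$.

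For constant $\zeta$ and $\gamma=k^{-O(1)}$, this locates the threshold up to a factor $k^{O(1)}\log n$.

### 1.2 Hardness in the Presence of a Sampler

Earlier separations between sampling and MAP inference include the $2^{\Omega(k)}$ hardness for determinantal point processes [CM13] and the hardness for polytree Bayesian networks [PD04]. The latter maximizes over Boolean variables, so its gap is at most $2^k$. Both are consistent with the possibility that any efficient sampler for all fields yields a $k^{O(k)}$-approximation. We rule this out unless NP has polynomial-time algorithms.

For $|A|\le k-2$, the *link graph* of $A$ gives the edge $xy$, for distinct $x,y\notin A$, the weight $\sum_{S\supseteq A\cup\{x,y\}}\mu(S)$. Isolated vertices are removed. The density is an *$\eta$-local spectral expander* if the random walk on each nonempty link graph has second eigenvalue at most $\eta$. For $\eta\le1/k$ this implies $O(1)$-spectral independence.

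**Theorem 6.** Fix rationals $\alpha\in[0,1)$ and $\epsilon\in(0,1-\alpha)$. A Boolean formula can be mapped in polynomial time to a polynomial-time computable density $\mu\ge1$ on $\binom{[n]}k$, with $k\le n^{\epsilon/10}$, such that:

1. If the formula is unsatisfiable then $\mu\equiv1$. Otherwise $\mathrm{OPT}>n^{(1-\alpha-\epsilon)k}$.
2. The density is strongly $(n^\alpha,\frac1{2k})$-mixing and is an $(n^{-\alpha}/k)$-local spectral expander.
3. Given any rational field $\lambda$ with at least $k$ positive entries, one can in polynomial time sample from $\lambda*\mu$ within total variation distance $2^{-\sqrt k}$, and compute its partition function within relative error $2^{-\sqrt k}$.

At $\alpha=0$ the theorem says that returning a single sample is essentially optimal. This is so even for spectrally independent densities that can be sampled under all fields.

### 1.3 MAP Inference on High-Dimensional Expanders

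The $0$-local spectral expanders are the densities with a strongly log-concave generating polynomial [ALOV19], and [AV21] applies to them. Our results describe how the approximation factor deteriorates as $\eta$ grows. External fields do not appear in the statement.

**Corollary 7.** For $0<\eta\le1/(4k)$, MAP inference on $\eta$-local spectral expanders has a randomized $O(\eta n+k^2)^k$-approximation that runs in time $\mathrm{poly}(n,L)$, given $S_0$ and $L$ as in Theorem 3. For $\eta=n^{-\alpha}$, with fixed rational $\alpha\in(0,1)$, approximation within $(\eta n)^{(1-\epsilon)k}$ is NP-hard for every $\epsilon>0$.

### 1.4 Techniques

Theorem 2 plants a set $T$ and lets $\mu(S)$ depend only on $|S\cap T|$, as in oracle lower bounds for submodular functions [SF11]. The difficulty is to make $\mu(T)$ as large as Theorem 3 allows without creating a bottleneck under any bounded field or pinning. We choose a profile for which Newton's inequalities keep the law of $|S\cap T|$ unimodal. A decomposition in the style of Madras and Randall [MR02] then bounds the gap.

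For Theorem 3 we apply the conductance argument of [AV21] to a partition function. The algorithm boosts a small pool of elements and updates the pool locally. Such pools also appear in Clarkson's algorithm [Cla95] and in domain sparsification [ADVY22].

Theorem 5(b) builds the instance after seeing the queries, as in [ABF94]. A strong field attracts the walk to $T$, and an exponential potential of Erdős–Selfridge type [ES73] smoothly switches this field off near the queries.

Theorem 6 uses the idea of Dobzinski and Vondrák [DV12] of planting list-decodable encodings of NP witnesses. To sample under an arbitrary field, we decode *from the field itself*. This requires lists of nearly $n$ elements, which Parvaresh–Vardy codes [PV05, GUV09] can handle.

## 2 Preliminaries

We write $S+x$ for $S\cup\{x\}$ and $d(S,S')=|S\setminus S'|$. An *up-step* from a $(k-1)$-set $R$ inserts $x\notin R$ with probability proportional to the weight of $R+x$. Down-up walks are reversible and have nonnegative eigenvalues. Standard facts about Markov chains are taken from [LP17]. One of them is that if all rows of a transition matrix are within total variation distance $\rho$ of each other, its nontrivial eigenvalues have modulus at most $\rho$.

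### 2.1 Spectral Gaps

For weights $w$, a family $\mathcal F$ of $k$-sets and a function $h$, let
$$V_{\mathcal F}(h)=\min_c\sum_{S\in\mathcal F}w(S)(h(S)-c)^2 .$$
This quantity is monotone in both $w$ and $\mathcal F$. Let ${\uparrow}R$ denote the $k$-sets containing $R$. The one-step walk pinned at $A$ has gap at least $\gamma$ exactly when
$$\gamma\,(k-|A|)\,V_{\uparrow A}(h)\le\mathcal E(h):=\sum_{R\supseteq A,\ |R|=k-1}V_{\uparrow R}(h)\quad\text{for all }h.\tag{1}$$

**Theorem 8** ([ALOV19])**.** On the bases of a matroid of rank $k'$, weighted by any positive field, the one-step down-up walk has gap at least $1/k'$.

**Lemma 9.** Suppose the $r$-step walk for $w$ has gap at least $\gamma$. Let $w(\mathcal A)>0$, and let $\partial\mathcal A$ consist of the sets outside $\mathcal A$ within distance $r$ of it. If $w(\partial\mathcal A)\le\frac\gamma2w(\mathcal A)$, then $w(\mathcal A^c)\le w(\mathcal A)$.

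*Proof.* Let $\pi$ be the normalization of $w$. The stationary flow out of $\mathcal A$ is at most $\pi(\partial\mathcal A)$. By the Poincaré inequality for $\mathbf 1_{\mathcal A}$, it is at least $\gamma\pi(\mathcal A)\pi(\mathcal A^c)$. Hence $\pi(\mathcal A^c)\le1/2$. ∎

### 2.2 Path Coupling

**Lemma 10.** Let $w>0$. Suppose that the up-steps from any two $(k-1)$-sets at distance $1$ can be coupled to end at expected distance at most $1+\xi$. Put $\rho=(1-1/k)(1+\xi)$. Then every pinned one-step walk has gap at least $1-\rho$, and is within $k\rho^t$ of stationarity after $t$ steps. If $w(S)=\prod_{x\in S}\lambda_x$, one can take $\xi=0$.

*Proof.* Start two walks at distance $1$. With probability at least $1/k$ they delete their differing elements and coalesce. Otherwise they delete the same element. The expected distance is thus at most $\rho$, and both conclusions follow by path coupling [LP17, Chapters 13–14].

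For product weights, consider the up-steps from $R$ and $R'$. Conditioned on inserting an element outside $R\cup R'$, they have the same law. Couple them to insert the same element whenever both do this. In every other case one of them ends at $R\cup R'$, which is within distance $1$ of the other. ∎

### 2.3 Elementary Symmetric Polynomials

Let $e_i$ be the $i$-th elementary symmetric polynomial. For $z\in[1,\Lambda]^N$ and $0\le i<N$, define
$$\rho_i(z)=\frac{(i+1)\,e_{i+1}(z)}{(N-i)\,e_i(z)}.$$
Newton's inequalities say that $\rho_i(z)$ is nonincreasing in $i$. It lies in $[1,\Lambda]$, since $(i+1)e_{i+1}(z)=\sum_{|U|=i}z^U\sum_{x\notin U}z_x$. We also use Maclaurin's inequality $e_k(\lambda)\le\binom nk(\frac1n\sum_x\lambda_x)^k$.

## 3 A Query Lower Bound via a Planted Set

In this section we prove Theorem 2. Define
$$\tau_j=\begin{cases}1,&0\le j<\ell,\\[4pt]\dfrac{(j-\ell+1)(n-2k+j+1)}{\Lambda\,(k-j)^2},&\ell\le j<k,\end{cases}\qquad f(j)=\prod_{i<j}\tau_i .$$
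Choose $T\in\binom{[n]}k$ uniformly, and let $\mu_T(S)=f(|S\cap T|)$. The assumption on $\Lambda$ gives $\tau_j\ge1$. Hence $\mu_T\ge1$ and
$$\mathrm{OPT}=f(k)=\binom{n-k}{k-\ell}\Lambda^{-(k-\ell)}.$$

Fix $\lambda\in[1,\Lambda]^n$ and a pinned set $A$. Put $a=|A\cap T|$ and $b=|A\setminus T|$. For $a\le j\le k-b$, let $\mathcal L_j=\{S\in{\uparrow}A:|S\cap T|=j\}$, and let $w_j$ be its weight under $\lambda*\mu_T$. There are at least two such levels, and all are nonempty.

**Lemma 11.** The sequence $(w_j)$ is unimodal.

**Lemma 12.** If $(w_j)$ is unimodal, the pinned walk has gap at least $1/(6k^3)$.

*Proof of Lemma 11.* Let $O=[n]\setminus(T\cup A)$. Up to a common factor,
$$w_j=f(j)\,e_{j-a}(\lambda_{T\setminus A})\,e_{k-b-j}(\lambda_O).$$
Since $|T\setminus A|=k-a$ and $|O|=n-k-b$, we obtain
$$\frac{w_{j+1}}{w_j}=\tau_j\,\frac{(k-j)(k-b-j)}{(j-a+1)(n-2k+j+1)}\,\kappa_j,\qquad \kappa_j=\frac{\rho_{j-a}(\lambda_{T\setminus A})}{\rho_{k-b-j-1}(\lambda_O)}.$$
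By Section 2.3, $\kappa_j$ is nonincreasing in $j$ and at most $\Lambda$. For $j<\ell$ the ratio is therefore at most $k^2\Lambda/(n-2k)\le1$. For $j\ge\ell$ it equals
$$\frac{j-\ell+1}{j-a+1}\cdot\frac{k-b-j}{k-j}\cdot\frac{\kappa_j}\Lambda.\tag{2}$$

If $a<\ell$, all three factors in (2) are at most $1$, so $(w_j)$ is nonincreasing. If $a\ge\ell$, only indices $j\ge\ell$ occur and all three factors are nonincreasing in $j$, so $(w_j)$ is log-concave. ∎

*Proof of Lemma 12.* The family $\mathcal M_j=\mathcal L_j\cup\mathcal L_{j+1}$ is cut out of ${\uparrow}A$ by the constraints $|S\cap T|\le j+1$ and $|S\setminus T|\le k-j$. After $A$ is removed, it is the set of bases of a truncated partition matroid. Its weights come from a field, namely $\lambda$ multiplied by $\tau_j$ on $T$. By Theorem 8 and (1),
$$V_{\mathcal M_j}(h)\le\sum_RV_{\mathcal M_j\cap\uparrow R}(h).$$
Each ${\uparrow}R$ lies in two consecutive levels and so meets at most three of the families $\mathcal M_j$. Therefore $\sum_jV_{\mathcal M_j}(h)\le3\mathcal E(h)$.

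Let $h_j$ be the weighted mean of $h$ on $\mathcal L_j$, and put $D_j=\min(w_j,w_{j+1})(h_{j+1}-h_j)^2$. The variance decomposition, together with $\frac{w_jw_{j+1}}{w_j+w_{j+1}}\ge\frac12\min(w_j,w_{j+1})$, gives
$$V_{\mathcal M_j}(h)\ge V_{\mathcal L_j}(h)+V_{\mathcal L_{j+1}}(h)+D_j/2 .$$
Let $j^*$ maximize $w_j$. Every level between $j$ and $j^*$ has weight at least $w_j$. By Cauchy–Schwarz, $w_j(h_j-h_{j^*})^2\le k\sum_iD_i$. There are at most $k$ indices $j\ne j^*$, so
$$V_{\uparrow A}(h)\le\sum_jV_{\mathcal L_j}(h)+k^2\sum_iD_i\le2k^2\sum_jV_{\mathcal M_j}(h)\le6k^2\mathcal E(h).$$
Now apply (1). ∎

*Proof of Theorem 2.* The two lemmas give the mixing property. For the query bound, take $A=\emptyset$ and $\lambda=\mathbf 1$ in (2). This gives $w_j\le w_\ell/\binom j\ell$ for $j\ge\ell$. We have $\sum_{j>\ell}\binom j\ell^{-1}\le1/(\ell-1)\le1$. Also, $w_\ell/\binom nk$ is the probability that $|S\cap T|=\ell$. Thus every fixed $S$ satisfies
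$$\mathbb E_T\big[\mu_T(S)\,\mathbf 1\{|S\cap T|>\ell\}\big]=\frac{\sum_{j>\ell}w_j}{\binom nk}\le\binom k\ell\Big(\frac kn\Big)^\ell\le\varepsilon:=\Big(\frac{k^2}n\Big)^\ell .\tag{3}$$

Compare the run of the algorithm on $\mu_T$ with its run on the constant density $1$, which is independent of $T$. By (3), a value query of the latter run has a different answer under $\mu_T$ with probability at most $\varepsilon$.

For a sample query, let $\nu$ be the law of the answer under the constant density. The law under $\mu_T$ is pointwise at least $\nu/\mathbb E_\nu[\mu_T]$. The two laws are thus at total variation distance at most $\mathbb E_\nu[\mu_T-1]$, whose average over $T$ is at most $\varepsilon$ by (3).

Coupled query by query, the two runs diverge with probability at most $N\varepsilon$. The output of the run on the constant density has $\mu_T>1$ with probability at most $\varepsilon$. ∎

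## 4 MAP Inference via Local Search over Fields

In this section we prove Theorem 3. Put
$$\theta=1/\Lambda,\qquad\delta=\frac{\gamma}{20k^r},\qquad m=k+\lceil4rk/\delta\rceil .$$
For a *pool* $P\supseteq S_0$, let $\lambda^P$ equal $1$ on $P$ and $\theta$ elsewhere. This field lies in $[1,\Lambda]^n$ after scaling. Let $Z(P)=\sum_S\mu(S)\theta^{|S\setminus P|}$, and let $\pi_P$ be the normalization of $\lambda^P*\mu$. For $U$ disjoint from $P$, define
$$p(U)=\pi_{P\cup U}[S\cap U\ne\emptyset].$$
The ratio $Z(P)/Z(P\cup U)$ is the mean of $\theta^{|S\cap U|}$ under $\pi_{P\cup U}$. Since $\theta\le1/2$,
$$1-p(U)\le\frac{Z(P)}{Z(P\cup U)}\le1-\frac{p(U)}2.\tag{4}$$

> **Algorithm 1: POOL-SEARCH**
> 1. Set $P\leftarrow S_0$.
> 2. Estimate $p(U)$ within $\pm\delta$ for each $U\subseteq[n]\setminus P$ with $1\le|U|\le r$.
> 3. If all estimates are below $3\delta$, output a sample from $\pi_P$ and stop.
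> 4. Otherwise add to $P$ a set $U$ whose estimate is at least $3\delta$.
> 5. While $|P|>m$, estimate the marginals of $\pi_P$ within $\pm\delta/(8r)$, and remove the element of $P\setminus S_0$ with the smallest estimate. Then return to step 2.

The next two lemmas assume that all estimates have the stated accuracy.

**Lemma 13.** The algorithm stops after $O((L+k\ln n)/\delta)$ rounds.

**Lemma 14.** When it stops, $Z(P)\ge\mathrm{OPT}$.

*Proof of Lemma 13.* In step 4 we have $p(U)\ge2\delta$, so by (4) this step multiplies $Z$ by at least $1/(1-\delta)$. The marginals sum to $k$, so each element removed in step 5 has marginal at most
$$\frac k{m-k}+\frac\delta{4r}\le\frac\delta{2r}.$$
At most $r$ elements are removed, which multiplies $Z$ by at least $1-\delta/2$. Each round therefore gains a factor of at least $1+\delta/2$. Throughout, $\mu(S_0)\le Z(P)\le n^k\,\mathrm{OPT}$. ∎

*Proof of Lemma 14.* At termination, $p(U)\le4\delta$ for all the sets $U$ considered. Let $T$ be optimal and let $D=T\setminus P$. If $D=\emptyset$, the claim is immediate. Otherwise set $w=\lambda^{P\cup T}*\mu$ and $\mathcal A=\{S:S\cap D=\emptyset\}$.

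Raising the field on an element raises its marginal. Hence $\pi_P[x\in S]\le p(\{x\})\le4\delta$ for $x\in D$, and
$$Z(P)\ge w(\mathcal A)=Z(P)\,\pi_P[\mathcal A]\ge(1-4k\delta)Z(P)\ge Z(P)/2 .$$

A set in $\partial\mathcal A$ meets $D$ in a nonempty set $U$ of size at most $r$, and there are at most $k^r$ choices of $U$. On the sets with $S\cap D=U$, the weight $w$ agrees with $\lambda^{P\cup U}*\mu$. By (4), their total weight is at most
$$p(U)\,Z(P\cup U)\le\frac{4\delta}{1-4\delta}Z(P)\le5\delta Z(P).$$
So $w(\partial\mathcal A)\le5\delta k^rZ(P)\le\frac\gamma2w(\mathcal A)$. Lemma 9 now gives
$$\mathrm{OPT}=w(T)\le w(\mathcal A^c)\le w(\mathcal A)\le Z(P).\qquad∎$$

*Proof of Theorem 3.* Every pool contains $S_0$, so $\pi_P(S_0)\ge e^{-L}n^{-k}$. The walk started at $S_0$ thus samples $\pi_P$ with error $\xi$ in $O((L+k\ln n+\ln(1/\xi))/\gamma)$ steps, each using at most $n^r$ queries. Cap the number of rounds at the bound of Lemma 13. By Hoeffding's inequality, polynomially many samples make all estimates accurate except with probability $1/24$. Take the last sample with error $1/24$.

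Under $\lambda^P*\mu$, the sets with $\mu(S)<\mathrm{OPT}/(4e_k(\lambda^P))$ have total weight at most $\mathrm{OPT}/4$. By Lemma 14 their probability is at most $1/4$. Maclaurin's inequality gives $e_k(\lambda^P)\le\binom nk(\theta+m/n)^k$. ∎

**Remark 15.** The proof also works for $\theta=0$. So a gap of $k^{-O(1)}$ for the restrictions of $\mu$ to subsets of the ground set is another sufficient condition for a $k^{O(k)}$-approximation.

## 5 The Threshold for Deterministic Algorithms

*Proof of Theorem 5(a).* Let $S$ be the local maximum and let $T\ne S$ be optimal. Put $\kappa=8k^2/(\gamma\zeta)\le\Lambda$. Let $\lambda$ equal $1$ on $S$, $1/\kappa$ on $T\setminus S$, and $1/\Lambda$ elsewhere.

For $1\le i\le r$, the sets at distance $i$ from $S$ have total weight at most $\zeta^{-1}\mu(S)\sigma^i$ under $\lambda*\mu$, where
$$\sigma=k(k/\kappa+n/\Lambda)\le\gamma\zeta/4.$$
These weights sum to at most $\gamma\mu(S)/2$. Lemma 9 with $\mathcal A=\{S\}$ gives $\kappa^{-k}\mu(T)\le\mu(S)$. ∎

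For part (b), run the algorithm from a fixed starting set and answer every query with $1$. Let $\mathcal Q$ consist of the starting set, the queries and the output, so that $|\mathcal Q|\le\beta^{k/2}/3$. A random $k$-set shares at least $k/2$ elements with a fixed one with probability at most $2^k(k/n)^{k/2}\le\beta^{-k/2}$. We can therefore fix $T$ with $|Q\setminus T|>k/2$ for all $Q\in\mathcal Q$.

For $X\subseteq[n]$ define
$$\phi(X)=\ln\Big(\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q}\beta^{|(X\cap Q)\setminus T|}\Big),\qquad\chi(X)=\max\{0,1-\phi(X)\}.$$
The function $\phi$ is monotone, depends only on $X\setminus T$, vanishes on subsets of $T$, and exceeds $1$ on $\mathcal Q$. Each term of the sum is affected by at most $k$ elements, so $\ln(1+u)\le u$ gives
$$\sum_{x\in[n]}\big(\phi(X+x)-\phi(X)\big)\le\beta k.\tag{5}$$

Define
$$\mu'(S)=n^{3\chi(S)|S\cap T|},\qquad\mu^X(S)=n^{3\chi(X)|S\cap T|},\qquad K=3k\ln n.$$
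For fixed $X$, the density $\mu^X$ has product weights. For $X\subseteq S$,
$$1-K\big(\phi(S)-\phi(X)\big)\le\frac{\mu'(S)}{\mu^X(S)}\le1.\tag{6}$$

**Lemma 16.** Let $t=\lceil k\ln(20k)\rceil$. If $C$ is large enough, $\mu'$ is strongly $(\Lambda,\frac1{4t})$-mixing.

*Proof.* Fix $\lambda\in[1,\Lambda]^n$ and a pinned set $A$. Let $\nu$ be the normalization of $\lambda*\mu^A$ on ${\uparrow}A$. We show that the walk for $\lambda*\mu'$ is close to $\nu$ after $2t$ steps, from any start.

*Insertions outside $T$ are spread out.* Consider an up-step from $R$. The value $\mu^R(R+y)$ is the same for all $y\notin T\cup R$, and it bounds $\mu'(R+y)$ from above. By (5) and (6), $\mu'(R+y)$ falls below half this value for at most $2K\beta k\le n/4$ elements $y$. Since $|T\cup R|\le n/4$, at least $n/2$ elements remain. Hence each $x\notin T$ is inserted with probability at most $4\Lambda/n$. The same bound holds for the up-step of $\nu$.

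Put $\delta=4\Lambda\beta k/n$. By (5), for any set $Y$ and either up-step, the inserted element $x$ satisfies
$$\mathbb E[\phi(Y+x)-\phi(Y)]\le\delta.\tag{7}$$
Let $Y_i$ consist of $A$ and all elements inserted in the first $i$ steps of the walk for $\lambda*\mu'$. Then $\mathbb E[\phi(Y_i)-\phi(A)]\le i\delta$.

*The first $t$ steps.* Except with probability $k(1-1/k)^t\le1/20$, every unpinned element of the starting set is deleted at least once. In that event, the state at each time $i\ge t$ is contained in $Y_i$.

*The next $t$ steps.* At time $t$, start the walk for $\nu$ from the current state, and couple the two walks. Suppose that the event above holds and that the walks agree at time $i$. Let them delete the same element, leaving $R\subseteq Y_i$.

The up-step for $\lambda*\mu'$ is the up-step for $\nu$ reweighted by $\omega(x)=\mu'(R+x)/\mu^A(R+x)\le1$. Their total variation distance is thus at most the mean of $1-\omega(x)$ under the latter. By (6) and (7), this mean is at most $K(\phi(Y_i)-\phi(A)+\delta)$. Take expectations and sum over $t\le i<2t$. The probability that the event holds and the walks separate is at most
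$$2t^2K\delta=\frac{24t^2}{Ck^3}\le\frac1{20}.$$

By Lemma 10, the walk for $\nu$ ends within $1/20$ of $\nu$. So every row of the $2t$-step transition matrix for $\lambda*\mu'$ is within $3/20$ of $\nu$. The second eigenvalue $\lambda_2$ of the walk therefore satisfies $\lambda_2^{2t}\le3/10$, which implies $1-\lambda_2\ge1/(4t)$. ∎

*Proof of Theorem 5(b).* Let $\mu$ agree with $\mu'$, except that $\mu(T)=M\ge n^{3k}=\mu'(T)$. Then $\mu=1$ on $\mathcal Q$, so the algorithm outputs a set of value $1$, while $\mathrm{OPT}=M$.

It remains to check the walks pinned at sets $A\subseteq T$, since the others do not see the change. Let $w'=\lambda*\mu'$. There are at most $(kn)^i$ sets at distance $i$ from $T$, each of weight at most $(\Lambda/n^3)^iw'(T)$. As $k\Lambda/n^2\le1/2$, the total weight $Z'$ of ${\uparrow}A$ is at most $2w'(T)$.

Use primes for quantities computed with $w'$, and let $\bar h$ be the $w'$-mean of $h$ on ${\uparrow}A$. Then
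$$V_{\uparrow A}(h)\le\sum_{S\supseteq A}w'(S)(h(S)-h(T))^2=V'_{\uparrow A}(h)+Z'(\bar h-h(T))^2\le3V'_{\uparrow A}(h).$$
Also $\mathcal E(h)\ge\mathcal E'(h)$, by monotonicity in the weights. By (1) and Lemma 16, the gap is at least $1/(12t)$. ∎

## 6 NP-Hardness via List Recovery

In this section we prove Theorem 6. Let $s=\lceil10/\epsilon\rceil$. Let $D$ be a power of two that is at least the number of variables of the formula, and sufficiently large in terms of $\epsilon$. Put
$$k=D^{2s},\qquad n=k^{s+1},\qquad H=\frac k{D^2},\qquad\ell=\frac{2sk}D,\qquad\tau=\Big\lfloor\frac{n^{1-\alpha}}{2k^4}\Big\rfloor .$$
Then $H^s=n/k^2$ and $\ell/2=sHD$.

Identify $[n]$ with $\mathbb F_k\times\mathbb F_k^s$, and fix an irreducible polynomial $E\in\mathbb F_k[Y]$ of degree $D$. A *message* is a polynomial $u\in\mathbb F_k[Y]$ of degree less than $D$. Put $u_i=u^{H^i}\bmod E$. The Parvaresh–Vardy encoding of $u$ is the $k$-set
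$$T_u=\{(y,u_0(y),\dots,u_{s-1}(y)):y\in\mathbb F_k\}.$$
Since $u_0=u$, distinct encodings share fewer than $D$ elements. In characteristic two, irreducible polynomials and roots of polynomials can be found in deterministic polynomial time [Ber70, Sho90]. The next lemma is the decoding argument of [PV05, GUV09], in the form we need.

**Lemma 17.** Given $B\subseteq[n]$ with $|B|<n/k^2$, one can list in polynomial time all messages $u$ with $|T_u\cap B|\ge\ell/2$.

*Proof.* Since $|B|<H^s$, linear algebra gives a nonzero $G\in\mathbb F_k[Y_0,\dots,Y_{s-1}]$, of degree less than $H$ in each variable, that vanishes on the last $s$ coordinates of every point of $B$.

If $|T_u\cap B|\ge sHD$, then $G(u_0,\dots,u_{s-1})$ has more roots than its degree, so it is zero. Reducing modulo $E$ shows that $u$ is a root of $G(Z,Z^H,\dots,Z^{H^{s-1}})$ in the field $\mathbb F_k[Y]/(E)$. This univariate polynomial has degree less than $H^s$. It is nonzero, because distinct monomials of $G$ give distinct powers of $Z$. Find its roots and test each one. ∎

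Encode assignments as messages with $0/1$ coefficients, and let $W$ be the set of satisfying assignments. For $X\subseteq[n]$ define
$$g_u(X)=\tau^{\max\{0,\,|X\cap T_u|-\ell\}}-1,\qquad\mu(X)=1+\sum_{u\in W}g_u(X).$$
On a $k$-set $S$, Lemma 17 with $B=S$ evaluates $\mu(S)$ in polynomial time.

**Lemma 18.** For $\lambda\in[1,\Lambda]^n$, every up-step of $\lambda*\mu$ is within total variation distance $\Lambda n^{-\alpha}/k^2$ of $\bar\lambda=\lambda/\|\lambda\|_1$.

*Proof.* Fix a $(k-1)$-set $R$ and let $J=\lceil2k/\ell\rceil\le k$. Note that $(J-1)D\le\ell$. If $J$ encodings each met $R$ in at least $\ell$ elements, inclusion–exclusion would give
$$|R|\ge J\ell-\binom J2D\ge J\ell/2\ge k .$$
So fewer than $k$ encodings do.

Only these encodings contribute to $\mu(R+x)-\mu(R)$. Each contributes for at most $k$ elements $x$, and by at most $\tau(g_u(R)+1)\le\tau\mu(R)$. Put $\omega(x)=\mu(R+x)/\mu(R)$ for $x\notin R$, and $\omega(x)=0$ for $x\in R$. Then
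$$\sum_x|\omega(x)-1|\le k^2\tau+k\le2k^2\tau .$$
The up-step is the normalization of $\bar\lambda\omega$. Its distance from $\bar\lambda$ is at most $\sum_x\bar\lambda_x|\omega(x)-1|\le2k^2\tau\Lambda/n\le\Lambda n^{-\alpha}/k^2$. ∎

*Proof of Theorem 6.* **The gap in value.** If $W=\emptyset$ then $\mu\equiv1$. Otherwise $\mathrm{OPT}\ge\tau^{k-\ell}$. For large $D$ we have $\tau\ge n^{1-\alpha}/k^5\ge n^{1-\alpha-\epsilon/2}$ and $\ell/k<\epsilon/2$. This proves item 1.

**Mixing and expansion.** Take $\Lambda=n^\alpha$ in Lemma 18. Any two up-steps can then be coupled to insert the same element except with probability $2/k^2$. Lemma 10 applies with $\xi=2/k^2$ and gives gap at least $1/(2k)$.

One step from $x$ in the link graph of $A$ can be simulated as follows. Draw $S$ from $\mu$ conditioned on $S\supseteq A+x$, and move to a uniformly random $y\in S\setminus(A+x)$. Given $S\setminus\{y\}$, the element $y$ is distributed as an up-step. By Lemma 18 with $\Lambda=1$, each row of the link walk is within $n^{-\alpha}/k^2$ of the uniform distribution on $[n]$. Its second eigenvalue is therefore at most $2n^{-\alpha}/k^2$. This proves item 2.

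**Sampling under any field.** Let $\nu(S)\propto\prod_{x\in S}\lambda_x$. Compute its marginals $p_x$ by dynamic programming, and set
$$B=\{x:p_x>1/(2k\tau)\}.$$
The marginals sum to $k$, so $|B|<2k^2\tau\le n/k^2$. Use Lemma 17 to list the set $W'$ of messages $u\in W$ with $|T_u\cap B|\ge\ell/2$, and put $\tilde\mu=1+\sum_{u\in W'}g_u$.

Let $u\in W\setminus W'$ and $X=|(S\cap T_u)\setminus B|$. If $g_u(S)>0$, then $X>\ell/2$ and $g_u(S)\le\tau^X$. The measure $\nu$ is strongly Rayleigh, so $\nu[U\subseteq S]\le\prod_{x\in U}p_x$ for every $U$ [BBL09]. Hence
$$\mathbb E_\nu[g_u]\le\sum_{i>\ell/2}\tau^i\binom ki(2k\tau)^{-i}\le2^{-\ell/2}.$$
Since $|W|\le2^D$, for large $D$ we get
$$0\le\mathbb E_\nu[\mu-\tilde\mu]\le2^{D-\ell/2}\le2^{-\sqrt k-1},\qquad\text{while}\qquad\mathbb E_\nu[\tilde\mu]\ge1.$$
As $\tilde\mu\le\mu$ pointwise, this bounds both the relative error in the partition function and the total variation distance.

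Finally, $\lambda*\tilde\mu$ is a sum of polynomially many nonnegative terms. The constant term has weight $e_k(\lambda)$. In the term for $u$, the sets with $|S\cap T_u|=j>\ell$ have weight
$$(\tau^{j-\ell}-1)\,e_j(\lambda_{T_u})\,e_{k-j}(\lambda_{[n]\setminus T_u}).$$
Dynamic programming computes these weights and samples from each piece. This proves item 3. ∎

## 7 High-Dimensional Expanders via Bounded Fields

We use the following combination of Oppenheim's trickle-down theorem with the local-to-global bound of Alev and Lau.

**Theorem 19** ([Opp18, AL20])**.** Suppose that all nonempty link graphs are connected, and that those of $(k-2)$-sets have second eigenvalue at most $\eta'\in[0,1/k]$. Then the one-step down-up walk has gap at least
$$\frac1k\prod_{j=0}^{k-2}\Big(1-\frac{\eta'}{1-j\eta'}\Big)=\frac{1-(k-1)\eta'}k .$$

*Proof of Corollary 7.* Let $\Lambda=1/(2k\eta)\ge2$ and $\lambda\in[1,\Lambda]^n$. Consider the link graph of a $(k-2)$-set, with weight matrix $G$ and degree vector $d$. Expansion gives
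$$G\preceq\frac{dd^\intercal}{\|d\|_1}+\eta\,\mathrm{diag}(d).$$
Up to a scalar, the field replaces $G$ by $G'=\mathrm{diag}(\lambda)\,G\,\mathrm{diag}(\lambda)$, whose degrees satisfy $d'_x\ge\lambda_xd_x$. Thus, for some vector $v$,
$$G'\preceq vv^\intercal+\eta\,\mathrm{diag}(\lambda_x^2d_x)\preceq vv^\intercal+\eta\Lambda\,\mathrm{diag}(d').$$
The second eigenvalue of the new link walk is therefore at most $\eta\Lambda=1/(2k)$. Positive fields preserve connectivity, so by Theorem 19, $\mu$ is $(\Lambda,\frac1{2k})$-mixing at radius $1$. Theorem 3, with $m=O(k^3)$, gives the factor
$$4\binom nk\Big(2k\eta+\frac mn\Big)^k\le4\Big(2e\eta n+\frac{em}k\Big)^k=O(\eta n+k^2)^k.$$

The hardness statement follows from Theorem 6, applied with an error parameter less than $\epsilon(1-\alpha)$. ∎

## References

- [AASV21] Y. Alimohammadi, N. Anari, K. Shiragur, T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. STOC 2021.
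- [ABF94] Y. Azar, A. Broder, A. Frieze. On the problem of approximating the number of bases of a matroid. *Inform. Process. Lett.*, 1994.
- [ADVY22] N. Anari, M. Dereziński, T.-D. Vuong, E. Yang. Domain sparsification of discrete distributions using entropic independence. ITCS 2022.
- [AL20] V. L. Alev, L. C. Lau. Improved analysis of higher order random walks and applications. STOC 2020.
- [ALO20] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS 2020.
- [ALOV19] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. STOC 2019.
- [AV21] N. Anari, T.-D. Vuong. From sampling to optimization on discrete domains with applications to determinant maximization. arXiv:2102.05347.
- [BBL09] J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.
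- [Ber70] E. Berlekamp. Factoring polynomials over large finite fields. *Math. Comp.*, 1970.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- [CM13] A. Çivril, M. Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. *Algorithmica*, 2013.
- [DV12] S. Dobzinski, J. Vondrák. From query complexity to computational complexity. STOC 2012.
- [ES73] P. Erdős, J. Selfridge. On a combinatorial game. *J. Combin. Theory Ser. A*, 1973.
- [GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
- [LP17] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- [MR02] N. Madras, D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*, 2002.
- [Opp18] I. Oppenheim. Local spectral expansion approach to high dimensional expanders, part I: descent of spectral gaps. *Discrete Comput. Geom.*, 2018.
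- [PD04] J. Park, A. Darwiche. Complexity results and approximation strategies for MAP explanations. *J. Artificial Intelligence Res.*, 2004.
- [PV05] F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS 2005.
- [SF11] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
- [Sho90] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 1990.
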